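# Deciding deliberation: A trichotomy for model checking on finitary views under normal, total semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deliberative dynamic logic describes how agents merge their views of an argumentation scenario, one argument at a time. Pedersen and Dyrkolbotn state that model checking is decidable under every normal semantics if each argument has finitely many attackers. We determine how far this holds, assuming throughout that the attackers of an argument can be computed. Take at least two agents and any computable, isomorphism-invariant, normal semantics that gives every finite framework an extension. We prove that, in the worst case over the agents' views, model checking is either decidable, equivalent to the halting problem, or equivalent to true arithmetic. Each case is characterized by a condition on finite frameworks, and the decidable case is exactly that of directional semantics. Under the stable, semi-stable, stage and eager semantics, true arithmetic is already reached by a single view with at most five attackers per argument.

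## 1 Introduction

We study the limits of model checking for *deliberative dynamic logic* (DDL), introduced by Pedersen and Dyrkolbotn [8]. Each agent holds a possibly infinite argumentation framework in the sense of Dung [4], and a joint framework is built from these in stages. Formulas describe which arguments can be accepted after a given number of stages. The logic takes an argumentation semantics as a parameter. It is only required to be *normal*, that is, to treat connected components independently.

The main claim of [8] is that model checking is decidable on *finitary* views, where each argument has finitely many attackers. The method is to shrink the views to a vicinity of the arguments named in the formula. That vicinity follows attacks in both directions, however, so it can be infinite for finitary views. We show that no other method can close this gap for all normal semantics, and we identify the semantics for which it can be closed.

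Our classification covers all computable, isomorphism-invariant, normal semantics that are *total*, meaning that every finite framework has an extension. We assume that attacker sets can be computed and that there are at least two agents. The worst case over all such views is then as follows.

| Semantics | Model checking | Examples |
|---|---|---|
| directional | decidable | complete, grounded, preferred, ideal, cf2 |
| myopic but not directional | halting problem | a tie-breaking variant of grounded |
| not myopic | true arithmetic | semi-stable, stage, eager, naive |

Myopia is a weakening of directionality that we introduce in Section 2. Thus a semantics in this class that takes model checking beyond the halting problem takes it beyond every level of the arithmetical hierarchy. The stable semantics is not total, and a separate example places it at the level of true arithmetic.

The main work is the lower bound in the last row. There we know only that the semantics reacts to one attack in one finite framework, and we have no control over how it behaves on larger connected frameworks. Moreover, the quantifier of DDL ranges over all arguments, including the auxiliary arguments of any encoding. We deal with both problems by choosing minimal witnesses and counting how often an outcome can change as attacks are added. Counting changes is an old device in computability theory [9].

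Directionality is due to Baroni and Giacomin [2]; see [10] for a survey of such principles. Our effective notion of finitary view comes from Andrews and San Mauro [1]. Their work, continued by Xu and Luo [11], is the closest on complexity, but it concerns extensions of an entire infinite framework under particular semantics. For instance, credulous stable acceptance is $\Pi^0_1$-complete in their setting. DDL evaluates only finite frameworks, yet it turns out to be much harder under the same semantics. Mailly and Rossit [7] study future acceptance within a finite universe of arguments. Translations of dynamic argumentation problems into first-order logic appear in [6], and our upper bound in the middle row combines such a translation with Gaifman's theorem [5]. We know of no published lower bound for model checking DDL.

Section 2 gives background on argumentation and defines myopia. Section 3 recalls DDL and presents the example for the stable, semi-stable, stage and eager semantics. Section 4 establishes the upper bounds and the first two rows of the table. Section 5 proves the remaining lower bound and the trichotomy, and Section 6 concludes.

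## 2 Background on argumentation semantics

An *argumentation framework* (AF) is a directed graph $F=(S,E)$ of arguments and attacks, with loops allowed. We write $F|_U$ for the subgraph induced by $U$. Components are always weakly connected components.

A *semantics* $\varepsilon$ assigns to each finite AF a set $\varepsilon(F)\subseteq 2^S$ of *extensions*. **All semantics in this paper are invariant under isomorphism.** A semantics is *computable* if $\varepsilon(F)$ can be computed from $F$.

We recall the semantics that we calculate with. A set is *conflict-free* if there is no attack within it. It is *admissible* if it also attacks all its attackers. Its *range* consists of its members and their targets.

- *Naive* extensions are the maximal conflict-free sets.
- *Stable* extensions are the conflict-free sets with range $S$.
- *Stage* extensions are the conflict-free sets with maximal range.
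- *Semi-stable* extensions are the admissible sets with maximal range.
- The *eager* extension is the largest admissible set contained in every semi-stable extension.

If a stable extension exists, then the stable, stage and semi-stable extensions coincide.

Following [8], $\varepsilon$ is *normal* if the extensions of an AF are exactly the unions obtained by choosing one extension of each component. It is *total* if $\varepsilon(F)\neq\emptyset$ for every finite $F$. The *trace* of $F$ on $U\subseteq S$ is
$$\mathrm{tr}_U(F)=\{T\cap U : T\in\varepsilon(F)\}.$$
Normality and totality give the following property, known as non-interference [3].

**(N)** Adding or removing components disjoint from $U$ does not change the trace on $U$.

Totality is needed here, as it is in Lemma 1 of [8]: an isolated self-attacking argument destroys all stable extensions. All the semantics named in the table are computable, normal and total.

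**Definition 1.** A set $U$ is *unattacked* if no argument outside $U$ attacks a member of $U$.

- $\varepsilon$ is *directional* if $\mathrm{tr}_U(F)=\varepsilon(F|_U)$ whenever $U$ is unattacked in a finite AF $F$.
- $\varepsilon$ is *myopic* if, for all such $F$ and $U$, the trace $\mathrm{tr}_U(F)$ is unchanged by deleting an attack that has both ends outside $U$ and lies on no directed cycle.

Directional semantics are myopic. The complete, grounded, preferred, ideal and cf2 semantics are directional [2].

The naive semantics is not myopic. Take the attacks $p\to u$, $p'\to v$ and $u\to v$, and let $U=\{p,p'\}$. Every naive extension meets $U$. Once $u\to v$ is deleted, $\{u,v\}$ is a naive extension.

For a semantics in between, resolve each mutual attack in favour of the argument that has strictly more targets in $F$, if there is one, by deleting the attack on that argument. Then take the grounded extension. This is computable, normal and total. The trace on an unattacked set $U$ depends only on $F|_U$ and on the number of targets of each member of $U$, so the semantics is myopic. It is not directional: nothing is accepted in $p\leftrightarrow p'$, but $p$ is accepted when it is given a new target.

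## 3 The logic and a first example

We recall DDL from [8]. The set of arguments $\Pi$ is $\mathbb N$, or any infinite decidable set identified with it.

**Definition 2.** A *basis* $\mathcal B$ is a finite non-empty family of *views* $V_a\subseteq\Pi\times\Pi$, one for each agent $a$. Let $V^\cap$ and $V^\cup$ be their intersection and union. A *state* is a finite AF $(S,E)$ with $S\subseteq\Pi$ and
$$V^\cap|_S\subseteq E\subseteq V^\cup|_S .$$
Its *$p$-successors* are the states $(S\cup\{p\},E')$ with $E\subseteq E'$.

The basis is *computably finitary* if, given $a$ and $p$, one can compute the finite set of attackers of $p$ in $V_a$ as a complete list.

As in [8], a step may repeat an argument that is already present, and it may add attacks between old arguments.

**Definition 3.** Formulas are given by
$$\varphi::=\blacklozenge\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle p\rangle\varphi\mid\lozenge\varphi,
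\qquad \alpha::=p\mid\neg\alpha\mid\alpha\to\alpha .$$
An extension of a state gives value $1$ to its members, $0$ to the other arguments it attacks, and $\frac12$ to all remaining arguments of $\Pi$. Formulas $\alpha$ are evaluated by the Łukasiewicz operations $1-x$ and $\min(1,1-x+y)$. A state satisfies

- $\blacklozenge\alpha$ if one of its extensions gives $\alpha$ value $1$;
- $\langle p\rangle\varphi$ if one of its $p$-successors satisfies $\varphi$;
- $\lozenge\varphi$ if it satisfies $\langle p\rangle\varphi$ for some $p\in\Pi$.

The outer Boolean connectives are classical, and $\square=\neg\lozenge\neg$. The *depth* of a formula is the nesting depth of $\lozenge$ and $\langle p\rangle$ in it. Model checking is the membership problem for $\mathrm{Th}(\mathcal B,\varepsilon)$, the set of formulas true at $(\emptyset,\emptyset)$. *True arithmetic* is the first-order theory of $(\mathbb N,+,\cdot)$.

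For a finite set $U=\{p_1,\dots,p_k\}$ we write $\langle U\rangle$ for $\langle p_1\rangle\cdots\langle p_k\rangle$.

Traces can be expressed in the language. The formula $p\to\neg p$ has value $1$ exactly when $p$ is outside the extension, and the minimum connective $\wedge$ is definable in Łukasiewicz logic. So at a state $q$ containing a non-empty set $U$, the formula
$$\blacklozenge\Big(\bigwedge_{p\in T}p\wedge\bigwedge_{p\in U\setminus T}(p\to\neg p)\Big)$$
says that $T\in\mathrm{tr}_U(q)$. A Boolean combination of such formulas, written $[\mathrm{tr}_U=\mathcal T]$, says that the trace is $\mathcal T$.

The next example shows that normality and finitely many attackers do not give decidability.

**Theorem 1.** *There is a computably finitary basis $\mathcal B$, with one agent and at most five attackers per argument, such that true arithmetic many-one reduces to $\mathrm{Th}(\mathcal B,\varepsilon)$ when $\varepsilon$ is the stable, semi-stable, stage or eager semantics.*

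*Proof.* Take two arguments $b,\bar b$ that attack each other. Consider each arithmetical sentence $\mathsf Q_1v_1\cdots\mathsf Q_kv_k\,\rho$ with $k\geq1$ and $\rho$ quantifier-free. For each, take a separate supply of the following arguments:

- $y_s$ for $s\in\mathbb N^j$ and $1\le j\le k$, attacked by itself and by $b$;
- $x_s$ for $s\in\mathbb N^j$ and $1\le j<k$, attacking $y_s$ and every $y_{si}$ with $i\in\mathbb N$;
- $g_j$ for $1\le j\le k$, attacking every $y_s$ with $|s|=j$;
- $t$, attacking every $y_s$ such that $|s|=k$ and $\rho(s)$ holds.

Each argument has at most five attackers, and they can be computed.

Call the arguments $x_s$, $g_j$ and $t$ *sources*. A state is *covered* if every $y$-argument in it is attacked by a source in it. Suppose that a state contains $b$ and $\bar b$, and let $Z$ be its set of sources. A stable extension contains $Z$, no $y$-argument, and exactly one of $b,\bar b$. The set $Z\cup\{b\}$ is always stable, while $Z\cup\{\bar b\}$ is stable exactly when the state is covered. The semi-stable and stage extensions are therefore the stable ones. The eager extension is $Z$ if the state is covered and $Z\cup\{b\}$ otherwise. Under all four semantics, then, the formula
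$$\mathit{cov}=\blacklozenge(b\to\neg b)$$
says that the state is covered.

Fix a sentence and put $G_j=\{g_1,\dots,g_j\}$. Suppose that one step is taken from a state consisting of $b,\bar b,y_{s_1},\dots,y_{s_{j-1}}$, where $|s_i|=i$. Then
$$\mathit{sort}_j=\langle G_{j-1}\rangle(\neg\mathit{cov}\wedge\langle g_j\rangle\mathit{cov})$$
holds afterwards exactly when the step added some $y_{s_j}$ belonging to this sentence with $|s_j|=j$. In that case, for $j\ge2$, the formula
$$\mathit{child}_j=\langle G_{j-2}\rangle\lozenge\mathit{cov}$$
holds exactly when a single source attacks both $y_{s_{j-1}}$ and $y_{s_j}$. This happens exactly when $s_j$ extends $s_{j-1}$. Let $\mathit{child}_1$ be a tautology.

Put $\varphi_{k+1}=\langle G_{k-1}\rangle\langle t\rangle\mathit{cov}$, which tests $\rho(s_k)$. For $j\le k$ put
$$\varphi_j=\begin{cases}\lozenge(\mathit{sort}_j\wedge\mathit{child}_j\wedge\varphi_{j+1})&\text{if }\mathsf Q_j=\exists,\\ \square((\mathit{sort}_j\wedge\mathit{child}_j)\to\varphi_{j+1})&\text{if }\mathsf Q_j=\forall.\end{cases}$$
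The steps passing the two tests correspond exactly to the values of $v_j$. Hence $\langle b\rangle\langle\bar b\rangle\varphi_1$ holds at the empty state if and only if the sentence is true. ∎

The shrinking of [8] does not help here, because $b$, $g_j$ and $x_s$ have infinitely many targets. The example leaves that method intact for total semantics when both attackers and targets form computable finite lists.

## 4 Shrinking finitary models

We begin by translating DDL into first-order logic.

**Lemma 1.** *Let $\varepsilon$ be computable. From a formula $\varphi$ of depth $n$ one can compute a first-order sentence $\varphi^*$ of quantifier rank at most $n$, with constants for the arguments named in $\varphi$, such that for every basis*
$$\varphi\in\mathrm{Th}(\mathcal B,\varepsilon)\iff(\Pi,V^\cap,V^\cup)\models\varphi^* .$$

*Proof.* Represent a state reached in $j$ steps by variables $x_1,\dots,x_j$ and a set $I\subseteq\{1,\dots,j\}^2$. Its attacks are the pairs $(x_k,x_l)$ with $(k,l)\in I$. We translate relative to $(j,I)$, commuting with Boolean connectives. The translation of $\lozenge\psi$ is
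$$\exists x_{j+1}\bigvee_{I'}\Big(\bigwedge_{(k,l)\in I'}V^\cup(x_k,x_l)\wedge\bigwedge_{(k,l)\notin I'}\neg V^\cap(x_k,x_l)\wedge\psi^*_{j+1,I'}\Big),$$
where $I\subseteq I'\subseteq\{1,\dots,j+1\}^2$. For $\langle p\rangle\psi$, add the condition $x_{j+1}=p$.

By isomorphism invariance, the truth of $\blacklozenge\alpha$ depends only on $I$ and on the equalities among the variables and constants. It is therefore a computable disjunction of equality patterns. ∎

Next we replace the vicinity of [8] by one that follows attacks only backwards.

**Definition 4.** Let $\varphi$ have depth $n$. Let $N$ be the set of arguments from which some argument named in $\varphi$ can be reached by a directed path in $V^\cup$ of length at most $n$.

- $\mathcal B_{\rm d}$ is obtained from $\mathcal B$ by keeping only the attacks with both ends in $N$.
- $\mathcal B_{\rm m}$ is obtained by keeping only the attacks that start in $N$ or lie on a directed cycle of $V^\cup$ of length at most $n$.

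If $\mathcal B$ is computably finitary, then $N$ is finite and can be computed from $\varphi$.

**Lemma 2.** *If $\varepsilon$ is directional, then $\varphi$ has the same truth value at the empty state in $\mathcal B$ and $\mathcal B_{\rm d}$. If $\varepsilon$ is myopic, the same holds for $\mathcal B$ and $\mathcal B_{\rm m}$.*

*Proof.* Let $K$ be the set of attacks kept. The map $(S,E)\mapsto(S,E\cap K)$ sends $p$-successors to $p$-successors. Conversely, a $p$-successor $(S',E')$ of $(S,E\cap K)$ in the smaller basis is the image of the $p$-successor $(S',E\cup E'\cup V^\cap|_{S'})$ of $(S,E)$. By induction on formulas, it suffices to show that the map preserves the subformulas $\blacklozenge\alpha$ of $\varphi$ at states $q$ with at most $n$ arguments.

Let $U$ consist of the arguments of $q$ from which a named argument is reachable in $q$. Then $U\subseteq N$, the set $U$ is unattacked in both $q$ and its image, and all attacks within $U$ are kept. The values of the named arguments are determined by $q|_U$ and by the intersection of the extension with $U$. So it is enough that the two traces on $U$ agree.

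In the directional case both equal $\varepsilon(q|_U)$. In the myopic case, each deleted attack starts outside $U$, and hence also ends outside $U$. It lies on no directed cycle of $q$, since it would otherwise lie on one of length at most $n$. Deleting these attacks one at a time preserves the trace. ∎

**Proposition 1.** *Let $\varepsilon$ be computable and $\mathcal B$ computably finitary. Then $\mathrm{Th}(\mathcal B,\varepsilon)$ many-one reduces to true arithmetic. It is decidable if $\varepsilon$ is directional, and decidable relative to the halting problem if $\varepsilon$ is myopic.*

*Proof.* The first claim follows from Lemma 1, since $V^\cap$ and $V^\cup$ are computable.

In the directional case, pass to $\mathcal B_{\rm d}$. The arguments outside $N$ are now isolated and interchangeable. So $\varphi^*$ can be evaluated on $N$ together with $n$ further arguments.

In the myopic case, pass to $\mathcal B_{\rm m}$. For each $c\in N$, introduce unary predicates for $\{c\}$, for the targets of $c$ in $V^\cap$, and for its targets in $V^\cup$. Then remove from the two binary relations all pairs starting in $N$. We can effectively rewrite $\varphi^*$ as a sentence about the resulting computable relational structure.

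In this structure, a neighbour of $v$ either attacks $v$ or shares a directed cycle of length at most $n$ with it. In both cases it is found by a bounded backward search from $v$. Hence all neighbourhoods of finite radius are finite and computable.

By Gaifman's theorem [5], a first-order sentence in a finite relational signature is effectively equivalent to a Boolean combination of sentences of the following form: there are $k$ elements, pairwise at distance greater than $2r$, each satisfying a given formula within its $r$-neighbourhood. In our structure, each such sentence asserts that some tuple has a decidable property. One halting query decides it. ∎

**Proposition 2.** *If $\varepsilon$ is normal, total and not directional, then the halting problem many-one reduces to $\mathrm{Th}(\mathcal B,\varepsilon)$ for some computably finitary basis in which all agents have the same view.*

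*Proof.* Choose $F$ and an unattacked $U$ with $\mathrm{tr}_U(F)\ne\varepsilon(F|_U)$. Totality implies $U\ne\emptyset$. Let $k$ be the number of arguments outside $U$.

For each machine $e$ take a copy of $F|_U$ on a set $U_e$, and let $\mathcal T_e$ be its set of extensions. For each $t\in\mathbb N$ take $k$ further arguments. If $e$ halts at exactly step $t$, these complete $U_e$ to a copy of $F$. Otherwise they are isolated. The resulting view is computably finitary.

If $e$ halts, then $\langle U_e\rangle\lozenge^k\neg[\mathrm{tr}_{U_e}=\mathcal T_e]$ holds, by adding the rest of the copy of $F$. If $e$ does not halt, then no attack joins $U_e$ to its complement, and the formula fails by (N). ∎

## 5 Model checking without myopia

Throughout this section $\varepsilon$ is normal and total. We build a basis with two views $V_2\subseteq V_1$; further agents may repeat either view. Attacks in $V_2$ are *agreed*, and those in $V_1\setminus V_2$ are *disputed*.

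**Every attack between distinct arguments will be disputed.** A state is *quiet* if it contains no disputed attack. All components of a quiet state are thus singletons.

An argument of an AF has one of two *types*, looped or loopless. When we copy an AF into the basis, its loops are agreed unless we say otherwise. Each copy then has the same type in every state.

### Counting changes

**Definition 5.** A *thinning* of a finite AF $F$ is obtained by deleting some attacks between distinct arguments. Let $h_U(F)$ be the largest $k$ for which there are thinnings $J_0\subseteq\dots\subseteq J_k$ of $F$ with $\mathrm{tr}_U(J_{i-1})\ne\mathrm{tr}_U(J_i)$ for $1\le i\le k$.

A longest chain ends with the trace of $F$, since otherwise $F$ could be appended. It follows that:

**(H)** If $J$ is a thinning of $F$, then $h_U(J)\le h_U(F)$. The inequality is strict if $\mathrm{tr}_U(J)\neq\mathrm{tr}_U(F)$.

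For a finite non-empty $U\subseteq\Pi$, let $\mathit{ch}^k_U$ be the disjunction of the formulas
$$\langle U\rangle\Big([\mathrm{tr}_U=\mathcal T_0]\wedge\langle U\rangle\big([\mathrm{tr}_U=\mathcal T_1]\wedge\dots\wedge\langle U\rangle[\mathrm{tr}_U=\mathcal T_k]\big)\Big)$$
over all sequences $\mathcal T_0,\dots,\mathcal T_k$ in which consecutive terms differ, with each $\langle U\rangle$ nested inside the previous one. It holds at $(S,E)$ exactly when there is an increasing chain of $k+1$ states on $S\cup U$, all containing $E$, whose consecutive traces on $U$ differ.

### Restricting the quantifier

We first make $\lozenge$ range over a chosen set of arguments.

**Definition 6.** A *detector* for a set $X$ of arguments consists of a set $D$ of new arguments, new attacks within $D\cup X$ that each touch $D$, and a formula $\delta$. In any basis of the above kind containing these attacks and no others touching $D$, every state $q=(S,E)$ must satisfy the following.

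- **(D1)** If $q\models\delta$ and $|S\cap D|\le1$, then $S$ meets $X$.
- **(D2)** If $q$ is quiet, $S\cap D=\emptyset$ and $S$ meets $X$, then $q\models\delta$.

Write $\lozenge_X\varphi$ for $\lozenge(\delta\wedge\varphi)$. Suppose that $q$ avoids $X\cup D$. By (D1), $q\models\lozenge_X\varphi$ implies that $\varphi$ holds at an $x$-successor with $x\in X$. If $q$ is also quiet, then by (D2) it is sufficient that $\varphi$ hold at the quiet $x$-successor for some $x\in X$.

Say that a type $\sigma$ *matters* if, for some finite AF and unattacked set $U$, deleting all arguments of type $\sigma$ outside $U$ changes the trace on $U$.

**Lemma 3.** *If $\sigma$ matters, then every decidable set $X$ of arguments of type $\sigma$ can effectively be given a detector. The new attackers of any argument can be computed, and their number is bounded by a constant depending only on $\varepsilon$.*

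*Proof.* An *influence* is a triple $(F,U,R)$ such that $U\subseteq R$ are sets of arguments of the finite AF $F$, the set $U$ is unattacked, and
$$\mathrm{tr}_U(F)\ne\mathrm{tr}_U(F|_R).$$
Its *boundary* consists of the arguments outside $R$ that attack, or are attacked by, a member of $R$. By (N), both $U$ and the boundary are non-empty.

**Choice of an influence.** We perform one construction in at most two rounds.

*Round 1* considers the influences with $R=U$. One exists, because the two AFs showing that $\sigma$ matters have different traces and the same restriction to $U$. Choose one with a smallest boundary $\partial$. Fix $w\in\partial$, let $\tau$ be its type, and let $W$ be the set of all arguments outside $R$. This round yields detectors for sets of type $\tau$.

*Round 2* is needed only if $\sigma\ne\tau$. It considers the influences in which all of $R\setminus U$ has type $\tau$ and all of the boundary has type $\sigma$. One exists because $\sigma$ matters: let $R$ be what remains after the deletion. Choose one with a smallest boundary $\partial$. Fix $w\in\partial$, and let $W$ be the set of arguments of type $\sigma$ outside $R$. This round yields detectors for sets of type $\sigma$.

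In either round $\partial\subseteq W$, and we build a detector for a set $X$ of the type of $w$. Put
$$m=|\partial|,\qquad g=|W|+1,\qquad M=gm,\qquad h=h_U(F|_R).$$

**The gadget.** Take a set $Y$ of $M$ arguments, split into groups $Y_1,\dots,Y_g$ of size $m$, with a *root* in $Y_1$. For each $1\le i\le g$ and $1\le l\le M$, add a copy $F_{il}$ of $F$ as follows.

- Place $W$ injectively in $Y$, with $\partial$ mapped onto $Y_i$.
- Use the root only when $i=1$, and then as the image of $w$.
- Represent all arguments outside $W$ by new arguments, private to $F_{il}$.

There is room for this, since $M-m-1\ge|W|-m$. Write $U_{il}\subseteq R_{il}$ for the copies of $U$ and $R$.

The attacks between distinct arguments of the gadget are those of all the $F_{il}$. Arguments outside $Y$ keep their types, and the root has the type of $w$. The other members of $Y$ have a disputed loop in round 1, and have type $\sigma$ in round 2. Thus the attacks of any one $F_{il}$ can be realized exactly in a state. Notice also that all neighbours of $R_{il}$ in the gadget, outside $R_{il}$, lie in $Y_i$.

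**The formula.** For each $x\in X$ take a copy of the gadget with root $x$. These copies share the sets $U_{il}$ and are otherwise disjoint. For an argument $z$ of the gadget, let $z^*$ be its set of copies.

Let $z_1,\dots,z_r$ be the arguments of the gadget outside $Y$ and outside all the $U_{il}$. In round 1 there are none. In round 2 they all have type $\tau$, and we give each $z_j^*$ a detector from round 1. Let $D_0$ be the set of all new arguments, and put
$$\delta_0=\lozenge_{z_1^*}\cdots\lozenge_{z_r^*}\ \lozenge^{M-1}\bigwedge_{i,l}\mathit{ch}^{h+1}_{U_{il}} .$$
The shared sets are unattacked, so the assertion about attackers holds.

**The formula holds at a quiet state that avoids $D_0$ and contains some $x\in X$.** Quietly add $z_1,\dots,z_r$ from the gadget rooted at $x$, and then its other $M-1$ members of $Y$. Given $i$ and $l$, add $U_{il}$ and follow a longest chain of thinnings of the copy of $F|_R$. All other arguments are singleton components. By (N), this makes $h$ changes and ends with the trace of $F|_R$. Adding the remaining attacks of $F_{il}$ makes one more change.

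**The formula fails at every state that avoids $D_0\cup X$.** Suppose that it holds. By (D1) for the detectors of round 1, the first $r$ steps add exactly one member of each $z_j^*$. The next $M-1$ steps are unrestricted.

Since $M-1<gm$, there is an $i$ such that the resulting state contains fewer than $m$ copies of members of $Y_i$. For this $i$ and each $l$, consider the set of all copies of members of $R_{il}$, together with the arguments of their detectors. These $M$ sets are disjoint. So we can fix an $l$ whose set received none of the unrestricted steps.

Let $J$ be any state in a chain witnessing $\mathit{ch}^{h+1}_{U_{il}}$, and let $R'$ be the set of copies of members of $R_{il}$ in $J$. There is exactly one copy of each member. Hence $J|_{R'}$ is a thinning of $F|_R$ under the natural identification, even if these copies come from different gadgets.

Every neighbour of $R'$ in $J$ outside $R'$ is a copy of a member of $Y_i$, so there are fewer than $m$ of them. In round 1 we have $R'=U_{il}$. In round 2 these neighbours have type $\sigma$, and $R'\setminus U_{il}$ has type $\tau$. By the minimality of $m$, the triple $(J,U_{il},R')$ is not an influence. Thus
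$$\mathrm{tr}_{U_{il}}(J)=\mathrm{tr}_{U_{il}}(J|_{R'}).$$
Restricting the chain to $R'$ now gives $h+1$ changes among thinnings of $F|_R$, a contradiction.

**The detector.** Perform the construction twice, with disjoint sets $D_0,D_0'$ and formulas $\delta_0,\delta_0'$. Put $D=D_0\cup D_0'$ and $\delta=\delta_0\wedge\delta_0'$. We have shown (D2). A state with at most one argument in $D$ avoids $D_0$ or $D_0'$, which gives (D1). ∎

### Relating two choices

We next need to test whether two previously chosen arguments belong together. They must not attack each other, since such an attack could be added early and spoil later tests. The following lemma extracts a suitable configuration from any failure of myopia.

If $H$ is a thinning of $K-U$, let $K[H]$ be the AF obtained from $K$ by replacing $K-U$ with $H$.

**Lemma 4.** *If $\varepsilon$ is not myopic, there are finite AFs $K_1,K_2$ with non-empty unattacked sets $U_1,U_2$, a common remainder $G=K_1-U_1=K_2-U_2$, and arguments $x,y$ of $G$, such that:*

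1. *$G$ has a partition into sets $P\ni x$ and $Q\ni y$ with no attack from $Q$ to $P$;*
2. *$x$ and $y$ lie in one component of $G$, but neither attacks the other;*
3. *for every thinning $H\ne G$ of $G$, there is an $i$ with $h_{U_i}(K_i[H])<h_{U_i}(K_i)$;*
4. *every type occurring in $G$ matters.*

*Proof.* A *cut* of a finite AF $F$ is a partition $(U,A,B)$ of its arguments such that $U$ is unattacked and there is no attack from $B$ to $A$. Let $F^0$ be $F$ without the attacks from $A$ to $B$. The cut is *sensitive* if $\mathrm{tr}_U(F)\ne\mathrm{tr}_U(F^0)$.

**A minimal sensitive cut.** Let the attack $(u,v)$ in $F$ and the set $U$ witness the failure of myopia. Let $B$ consist of $v$ and all arguments reachable from it. Let $A$ consist of the remaining arguments outside $U$. This is a cut with $u\in A$, both of $F$ and of $F-(u,v)$. These two AFs have different traces and the same $F^0$, so one of the two cuts is sensitive.

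Among all sensitive cuts of all finite AFs, choose $(U,A,B)$ in $F$ with $n=|A|+|B|$ least. Its three parts are non-empty. Every type occurring in $A\cup B$ matters. Otherwise, deleting the arguments of that type from $A\cup B$ would preserve both traces and leave a smaller sensitive cut.

**Doubling one side.** Take copies $A_1,A_2$ of $F|_A$ and $B_1,B_2$ of $F|_B$. Let $F|_U$ attack $A_1$ and $B_1$ as it attacks $A$ and $B$. For $I\subseteq\{11,21,22\}$, form $F_I$ by letting $A_i$ attack $B_j$ as $A$ attacks $B$, for each $ij\in I$.

By (N), the traces of $F_{\{11\}}$ and $F_{\{22\}}$ on $U$ are those of $F$ and $F^0$. The trace therefore changes at some step of the sequence
$$F_{\{11\}},\quad F_{\{11,21\}},\quad F_{\{21\}},\quad F_{\{21,22\}},\quad F_{\{22\}} .$$
Fix such a step, and let $L_2$ be the larger of its two AFs.

- If $L_2=F_{\{11,21\}}$, call $B_1$ the *centre*, $A_1$ and $A_2$ the *wings*, and $B_2$ *idle*.
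- If $L_2=F_{\{21,22\}}$, call $A_2$ the centre, $B_1$ and $B_2$ the wings, and $A_1$ idle.

Let $U_2$ be the union of $U$ and the idle part. It is unattacked. Put $\Gamma=L_2-U_2$, and write $C$ for the centre. Name the wings $W_1,W_2$ so that the smaller AF of the chosen step lacks the attacks between $W_2$ and $C$. Deleting these attacks changes the trace on $U$, and hence the trace on $U_2$.

There is an automorphism of $\Gamma$ that fixes $C$ and exchanges the wings. Applying it to $L_2$, with $U_2$ replaced by a fresh copy $U_1$, gives an AF $L_1$ with $L_1-U_1=\Gamma$. Let $L_i^-$ be $L_i$ without the attacks between $W_i$ and $C$. By (H),
$$h_{U_i}(L_i^-)<h_{U_i}(L_i)\qquad(i=1,2).\tag{1}$$
Moreover, $|W_i\cup C|=n$, no attack joins the two wings, and the attacks between wings and centre either all enter $C$ or all leave $C$.

**Full thinnings join the wings.** Call a thinning $H$ of $\Gamma$ *full* if $h_{U_i}(L_i[H])=h_{U_i}(L_i)$ for both $i$. We claim that a full $H$ has a component meeting both wings.

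Suppose that it has none. Then each component lies in $W_1\cup C$ or in $W_2\cup C$. These two sets overlap, so they are not both components. Choose $i$ such that $W_i\cup C$ is not a component. Every component $Z$ of $H$ meeting $W_i$ then has fewer than $n$ arguments.

Let $J$ be any thinning of $L_i[H]$. The complement of such a $Z$ is unattacked in $J$. Together with $Z\cap W_i$ and $Z\cap C$, taken in the appropriate order, it forms a cut. By the minimality of $n$, this cut is not sensitive. So deleting the attacks between $Z\cap W_i$ and $Z\cap C$ preserves the trace on the complement of $Z$, and in particular the trace on $U_i$.

Treating each $Z$ in turn, we see that deleting all attacks between $W_i$ and $C$ preserves $\mathrm{tr}_{U_i}(J)$. This deletion also preserves inclusions, so it maps chains to chains with the same number of changes. Hence $h_{U_i}(L_i[H])\le h_{U_i}(L_i^-)$. By (1), $H$ is not full. This proves the claim.

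**The configuration.** Since $\Gamma$ is full, it has an inclusion-minimal full thinning $G$. Put $K_i=L_i[G]$, and choose $x\in W_1$ and $y\in W_2$ in one component of $G$. This gives condition 2. Condition 3 follows from minimality and (H). Condition 4 holds because all types in $G$ occur in $A\cup B$. For condition 1, take $P=W_1$ if the wings attack the centre, and $P=W_1\cup C$ otherwise. ∎

From now on assume that $\varepsilon$ is not myopic, and fix the objects of Lemma 4.

**Lemma 5.** *Let $X$ and $Y$ be disjoint decidable sets of arguments having the types of $x$ and $y$, respectively, and let $f:Y\to X$ be computable. One can effectively add new arguments, add attacks that each touch a new argument, and find a formula $\lambda_f$ with the following property, provided that no further attacks touch the new arguments.*

*Suppose that a finite set $S$ contains no new argument, the basis has no attack between distinct members of $S$, and $S\cap X=\{s\}$ and $S\cap Y=\{t\}$. Then the quiet state on $S$ satisfies $\lambda_f$ if and only if $f(t)=s$.*

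*The new attackers of any argument can be computed, and their number is bounded by a constant depending only on $\varepsilon$.*

*Proof.* For each $s\in X$ take a copy $P_s$ of $G|_P$ in which $s$ is the copy of $x$. For each $t\in Y$ take a copy $Q_t$ of $G|_Q$ in which $t$ is the copy of $y$. Let $P_{f(t)}$ attack $Q_t$ as $P$ attacks $Q$. By condition 2, this adds no attack between $X$ and $Y$.

Add one copy of each $K_i|_{U_i}$, whose argument set we again call $U_i$. It attacks every copy of an argument $z$ of $G$ as it attacks $z$ in $K_i$.

Let $z_1,\dots,z_r$ be the arguments of $G$ other than $x$ and $y$. By condition 4 and Lemma 3, we can give each set of copies $z_j^*$ a detector. With $h_i=h_{U_i}(K_i)$, put
$$\lambda_f=\lozenge_{z_1^*}\cdots\lozenge_{z_r^*}\big(\mathit{ch}^{h_1}_{U_1}\wedge\mathit{ch}^{h_2}_{U_2}\big).$$
The assertion about attackers holds because the $U_i$ are unattacked, no $Q$-copy attacks a $P$-copy, and each $Q_t$ is attacked from at most the one $P$-copy $P_{f(t)}$.

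If $f(t)=s$, then $P_s\cup Q_t$ carries a copy of $G$, by condition 1. Add its remaining arguments quietly. For each $i$, follow a longest chain of thinnings of $K_i$. The other members of $S$ remain singleton components, so $\lambda_f$ holds by (N).

Conversely, suppose that $\lambda_f$ holds. After the first $r$ steps, the state contains exactly one copy of each argument of $G$. The attacks of $V^\cup$ among these copies form a thinning $H$ of $G$. The other members of $S$ are adjacent neither to these copies nor to $U_i$. By (N), the chain witnessing $\mathit{ch}^{h_i}_{U_i}$ shows that $h_{U_i}(K_i[H])\ge h_i$. As this holds for both $i$, condition 3 gives $H=G$.

By condition 2, the arguments $s$ and $t$ are now joined by an undirected path through copies of arguments of $G$. Every attack between such copies stays within one of the disjoint sets
$$P_{s'}\cup\bigcup_{f(t')=s'}Q_{t'}\qquad(s'\in X).$$
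Hence $f(t)=s$. ∎

### The trichotomy

**Proposition 3.** *If $\varepsilon$ is normal, total and not myopic, then true arithmetic many-one reduces to $\mathrm{Th}(\mathcal B,\varepsilon)$ for some computably finitary two-agent basis with a bounded number of attackers per argument.*

*Proof.* Consider a sentence $\mathsf Q_1v_1\cdots\mathsf Q_kv_k\,\rho$ with $k\ge1$ and $\rho$ quantifier-free. Take the following disjoint sets of *main* arguments:

- a copy $X_j$ of $\mathbb N^j$ for $0\le j<k$, and $X_k=\{\mathsf{yes},\mathsf{no}\}$, all of the type of $x$;
- a copy $Y_j$ of $\mathbb N^j$ for $1\le j\le k$, all of the type of $y$.

Write $o$ for the only member of $X_0$. Let $f_j:Y_j\to X_{j-1}$ delete the last coordinate. For $j<k$, let $g_j:Y_j\to X_j$ be the identity on tuples. Let $g_k:Y_k\to X_k$ return the truth value of $\rho$.

Give each of these sets a detector, and apply Lemma 5 to each $f_j$ and $g_j$, always with fresh arguments. Let $\mathcal B$ be the disjoint union of these constructions over all sentences. Each main argument takes part in one detector and at most two applications of Lemma 5. So $\mathcal B$ is computably finitary, with a bounded number of attackers per argument.

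Define, from the inside out,
$$\chi_k=\langle\mathsf{yes}\rangle\lambda_{g_k},\qquad\chi_j=\lozenge_{X_j}(\lambda_{g_j}\wedge\theta_{j+1})\quad(j<k),$$
$$\theta_j=\begin{cases}\lozenge_{Y_j}(\lambda_{f_j}\wedge\chi_j)&\text{if }\mathsf Q_j=\exists,\\ \neg\lozenge_{Y_j}(\lambda_{f_j}\wedge\neg\chi_j)&\text{if }\mathsf Q_j=\forall.\end{cases}$$

No attack joins distinct main arguments, and their loops are agreed. A set of main arguments therefore carries only one state, which is quiet. At such a state, $\lozenge_Z$ quantifies exactly over $Z$, for each of our sets $Z$ not yet represented.

Suppose that the state consists of one member of each of $X_0,Y_1,X_1,\dots,Y_{j-1},X_{j-1}$, and that its member of $X_{j-1}$ is the tuple $s$. By Lemma 5, the members of $Y_j$ passing $\lambda_{f_j}$ are exactly the tuples $si$ with $i\in\mathbb N$. For $j<k$, the only member of $X_j$ that then passes $\lambda_{g_j}$ is $si$. For $j=k$, the formula $\chi_k$ holds exactly when $\rho(si)$ does.

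By downward induction on $j$, the formula $\theta_j$ holds exactly when $\mathsf Q_jv_j\cdots\mathsf Q_kv_k\,\rho(s,v_j,\dots,v_k)$ is true. So $\langle o\rangle\theta_1\in\mathrm{Th}(\mathcal B,\varepsilon)$ if and only if the given sentence is true. ∎

**Theorem 2.** *Let $\varepsilon$ be a computable, isomorphism-invariant, normal and total semantics, and fix a finite set of at least two agents. As $\mathcal B$ ranges over the computably finitary bases, the Turing degrees of the sets $\mathrm{Th}(\mathcal B,\varepsilon)$ have a largest element. It is*

1. *$\mathbf 0$, if $\varepsilon$ is directional;*
2. *$\mathbf 0'$, the degree of the halting problem, if $\varepsilon$ is myopic but not directional;*
3. *$\mathbf 0^{(\omega)}$, the degree of true arithmetic, if $\varepsilon$ is not myopic.*

*All three cases occur.*

*Proof.* Proposition 1 gives the upper bounds, and Propositions 2 and 3 give the lower bounds. Section 2 contains an example of each case. ∎

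Theorem 1 and Proposition 1 show that the semi-stable, stage and eager semantics are not myopic, which completes the table in the introduction. Propositions 1 and 2 do not need a second agent. So for the semantics of Theorem 2 and any number of agents, model checking is decidable on all computably finitary bases exactly when the semantics is directional.

## 6 Conclusion and future work

For computable, normal and total semantics, the decidability claim of [8] holds on computably finitary views precisely under directionality. In that case the backward vicinity is a finite substitute for the views. With at least two agents, the remaining semantics fall into just two classes, and myopia separates them. Our lower bounds use only the original modalities. They therefore also apply to the iterated and temporal extensions proposed in [8].

We leave two questions about the hypotheses open. The first is whether Proposition 3 holds for a single agent. Theorem 1 shows that it does for the semi-stable, stage and eager semantics, but our general proof uses disagreement to add attacks gradually. The second concerns semantics that are not total. The stable semantics reaches true arithmetic, but we do not know whether dropping totality allows worst-case degrees other than the three found here.
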